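\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rem}[1]{\medskip\noindent{\bf Remark} {\em (#1).}}

\begin{document}
\title{Kashin's representations with nonlinear reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kashin's representation encodes a unit vector of $\R^n$ by $N=n+m$ coefficients of size at most $K/\sqrt N$, from which the vector is recovered linearly and without amplification of errors. For small $\mu=m/n$ and large $n$, the best level $K$ has order $\sqrt{\log(1/\mu)/\mu}$. We allow the reconstruction to be nonlinear, keep the same error guarantee, and require the coefficients to depend continuously on the vector. The best level then has order $\sqrt{N/(m+1)}$ for all $n$ and $m$. This order is attained by an explicit scheme which, after deterministic polynomial time preprocessing, encodes in $O(N)$ and decodes in $O(N+m^2)$ operations on real numbers. If the coefficients are measured in $\ell_p$, $2<p<\infty$, the gain over linear reconstruction is a power of $\mu$. As $m$ and $n/m$ tend to infinity, we determine the best level within a factor $\sqrt2+o(1)$.
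\end{abstract}

\begin{IEEEkeywords}
Kashin's representations, dynamic range, analog coding, Borsuk--Ulam theorem, synchronization strings
\end{IEEEkeywords}

\section{Introduction}

Quantizers, amplifiers and analog memory cells accept only values from a bounded range. A signal of bounded energy may have all of that energy in one coordinate, so it has to be transformed before it is passed to such devices. The transform should make the coefficients small, add few new ones, and keep the signal recoverable when they are damaged.

Lyubarskii and Vershynin \cite{LV} proposed to use {\em Kashin's representations} for this purpose. These are expansions in a tight frame,
\begin{equation}\label{kashin}
x=\sum_{i=1}^N a_iu_i,\qquad \max_i|a_i|\le \frac{K}{\sqrt N}\|x\|_2 .
\end{equation}
The number $K$ is called the level. If the frame satisfies an uncertainty principle, the coefficients can be found by repeated truncation. They then depend continuously on $x$, and the method is suggested in \cite{LV} for analog devices. Its error estimates follow from \eqref{kashin} and one more inequality: the vector $\hat x$ reconstructed from damaged coefficients $\hat a$ satisfies
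\begin{equation}\label{noamp}
\|\hat x-x\|_2\le\|\hat a-a\|_2 .
\end{equation}
These representations have since been used for peak power reduction \cite{SGYB}, distributed learning \cite{SSR} and quantization of language models \cite{CRKO}.

The case of most interest is low redundancy, $N=n+m$ with $\mu=m/n$ small. By the theorems of Kashin \cite{K} and of Garnaev and Gluskin \cite{GG}, the best level in high dimensions has order
$$
\sqrt{\frac1\mu\log\frac1\mu}\,.
$$
So no choice of the frame can improve it. The frames known to attain this order are random. To our knowledge, no explicit frames have both bounded level and bounded redundancy; see \cite{GLR} for explicit constructions with slowly growing level.

However, the error estimates make no use of the linearity of the reconstruction. In this paper we find how small the level can be if one asks only for \eqref{noamp} and for continuity of the map $x\mapsto a$. We call such schemes {\em stable representations}, and we prove the following:

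(a) the best level of a stable representation has order $\sqrt{N/(m+1)}$ for all $n$ and $m$. The logarithm is thus a cost of linear reconstruction, while the factor $\mu^{-1/2}$ is forced by topology;

(b) this order is attained by an explicit scheme, with an encoder that takes linear time and a decoder that takes at most quadratic time in real arithmetic;

(c) if the maximum in \eqref{kashin} is replaced by the $p$-th power mean, $2<p<\infty$, then for fixed small $\mu$ and large $n$ the best level has order $\mu^{-(1/2-1/p)}$, whereas linear reconstruction needs at least order $\mu^{-1/2}$;

(d) as $m\to\infty$ and $n/m\to\infty$, the topological lower bound is sharp within a factor $\sqrt2+o(1)$. This part uses random matrices.

Our representations are not frame expansions, so (b) does not solve the problem of explicit Kashin frames.

Section~\ref{s:stable} defines stable representations, proves the lower bounds and states the main results. Section~\ref{s:computing} gives the explicit construction and discusses the earlier ideas on which it draws. Section~\ref{s:random} proves (d).

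\section{Stable representations}\label{s:stable}

Throughout, $n\ge1$, $m\ge0$, $N=n+m$, and
$$
2<p\le\infty,\qquad \theta=\frac12-\frac1p .
$$
The main case is $p=\infty$, $\theta=1/2$.

\subsection{Encoders and decoders}

\begin{definition}[Stable representation]
A stable representation of $\R^n$ with $N$ coefficients consists of a continuous map $E:\R^n\to\R^N$ and a map $D:\R^N\to\R^n$ such that
\begin{equation}\label{stable}
\|D(\hat a)-x\|_2\le\|\hat a-E(x)\|_2
\end{equation}
for all $x\in\R^n$ and $\hat a\in\R^N$. It has $p$-level $K$ if
$$
\|E(x)\|_p\le KN^{-\theta}\|x\|_2\quad\text{for all }x .
$$
For $p=\infty$ we simply speak of the level.
\end{definition}

We will also need to encode parts of a vector. Let $f$ and $z$ be maps from a common domain into Euclidean spaces. We call $z$ an {\em $A$-sketch} of $f$ if there is a decoder $S$ with
$$
\|S(\hat z)-f(y)\|_2\le A\|\hat z-z(y)\|_2\quad\text{for all }y,\hat z .
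$$
Thus $E$ is a continuous $1$-sketch of the identity.

\begin{observation}[Two-point form]\label{twopoint}
The map $z$ is an $A$-sketch of $f$ if and only if
$$
\|f(y)-f(y')\|_2\le A\|z(y)-z(y')\|_2\quad\text{for all }y,y' .
$$
In this case an $A$-Lipschitz decoder exists.
\end{observation}

\begin{IEEEproof}
A decoder satisfies $S(z(y'))=f(y')$, so the inequality follows by taking $\hat z=z(y')$. Conversely, the inequality says that $z(y)\mapsto f(y)$ is a well defined $A$-Lipschitz map. Kirszbraun's theorem extends it to the whole space with the same constant.
\end{IEEEproof}

\subsection{Linear decoders}

The limits of linear reconstruction are given by classical estimates of Kolmogorov widths \cite{GG,Gl}. We record them for comparison.

\begin{observation}[Linear decoders]\label{linear}
Let $1\le m\le n$. If a stable representation with a linear decoder has $p$-level $K$, then
$$
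K\ge\frac14\min\Big\{N^\theta,\sqrt{N/m}\Big\}.
$$
For $p=\infty$ one also has, with an absolute constant $c>0$,
$$
K\ge c\min\Big\{\sqrt N,\sqrt{(N/m)\log(eN/m)}\Big\}.
$$
\end{observation}

\begin{IEEEproof}
By \eqref{stable}, $D$ is onto and $\|D\|\le1$. So $\ker D$ has dimension $m$. For each unit vector $y\in\R^N$, the vector $a=E(Dy)$ satisfies $y-a\in\ker D$ and $\|a\|_p\le KN^{-\theta}$.

The lower bound of \cite{GG} states that for every subspace of dimension $m\le N/2$, some unit vector lies at $\ell_\infty$ distance at least $c\min\{1,\sqrt{\log(eN/m)/m}\}$ from it. This gives the second claim.

For the first, let $Q$ be the orthogonal projection onto $\ker D$. Choose $i$ with $\|Qe_i\|_2^2\le m/N\le1/2$, and take $y=e_i$ and $w=e_i-Qe_i$. With $p'$ the conjugate exponent,
$$
\tfrac12\le\langle a,w\rangle\le\|a\|_p\|w\|_{p'}
\le KN^{-\theta}\big(1+N^\theta\sqrt{m/N}\big),
$$
and the claim follows.
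\end{IEEEproof}

\subsection{The optimal level}

For general decoders there is a weaker obstruction. The argument is the usual one for nonlinear widths \cite{DHM}.

\begin{observation}[Lower bound]\label{lower}
The $p$-level of every stable representation satisfies
$$
K\ge\Big(\frac{N}{m+1}\Big)^{\theta}.
$$
\end{observation}

\begin{IEEEproof}
By the Borsuk--Ulam theorem, there is a unit vector $x$ such that $E(x)$ and $E(-x)$ agree in the first $n-1$ coordinates. Their difference has at most $m+1$ nonzero entries. By Observation~\ref{twopoint} and H\"older's inequality,
$$
2\le\|E(x)-E(-x)\|_2\le(m+1)^\theta\cdot2KN^{-\theta}.
$$
\end{IEEEproof}

Our main result is that this bound has the right order for all $n$ and $m$. By an operation we mean an arithmetic operation, comparison, rounding, square root, or evaluation of a trigonometric function or its inverse, performed on real numbers.

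\begin{theorem}[Optimal level]\label{main}
For all $n\ge1$, $m\ge0$ and $2<p\le\infty$, there is a stable representation of $\R^n$ with $N=n+m$ coefficients and $p$-level
$$
K\le C_p\Big(\frac{N}{m+1}\Big)^{\theta},
$$
where $C_p$ depends only on $p$. For fixed $p$, it can be constructed deterministically in time polynomial in $N$. Encoding then takes $O(N)$ operations and decoding takes $O(N+m^2)$ operations.
\end{theorem}

At low redundancy, a second construction gives a small numerical constant. We make no claim about its running time.

\begin{theorem}[The constant]\label{constant}
For every $2<p\le\infty$ and $\varepsilon>0$ there is $C=C(p,\varepsilon)$ with the following property. If $m\ge C$ and $n\ge Cm$, then there is a stable representation with $p$-level
$$
K\le(2^\theta+\varepsilon)\Big(\frac{N}{m+1}\Big)^{\theta}.
$$
\end{theorem}

Theorem~\ref{main} is informative even for bounded $m$. It shows that $O(R^2)$ extra coefficients reduce the dynamic range of unit vectors from $1$ to $1/R$, whatever the dimension. By Observation~\ref{linear}, for a large fixed $R$ and $n\to\infty$, a linear decoder needs at least $cR^2\log n$ of them.

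Geometrically, Kashin's theorem is about projections of the cube that contain a large ball. The nonlinear counterpart holds for all rectangular boxes.

\begin{corollary}[Balls in boxes]
Let $0<\ell_1\le\dots\le\ell_N$. Let $R$ be the supremum of the radii of Euclidean balls in $\R^n$ that admit a continuous map into $\prod_i[-\ell_i,\ell_i]$ which decreases no distance. Then, with an absolute constant $c>0$,
$$
c\Big(\sum_{i=1}^{m+1}\ell_i^2\Big)^{1/2}\le R\le\Big(\sum_{i=1}^{m+1}\ell_i^2\Big)^{1/2}.
$$
\end{corollary}

\begin{IEEEproof}
The upper bound follows from the Borsuk--Ulam theorem applied to the last $n-1$ coordinates. For the lower bound, scale so that $\ell_{m+1}=1$. Split the first $m$ indices greedily into $m'$ groups with $1\le\sum\ell_i^2<2$ and a remainder with $\sum\ell_i^2<1$. Then $\sum_{i\le m+1}\ell_i^2\le2(m'+1)$. Using one diagonal for each group, together with the last $n$ coordinates, we find in the box an isometric copy of $[-1,1]^{n+m'}$. Theorem~\ref{main} maps the ball of radius $\sqrt{m'+1}/C_\infty$ into this cube.
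\end{IEEEproof}

\rem{Complex vectors} Observation~\ref{lower} holds in $\C^n$ with the same proof. A real representation of $\R^{2n}$ with $2N$ coefficients is a complex representation of $\C^n$ with $N$ coefficients and the same $p$-level. So both theorems hold over $\C$ as well.

\rem{Continuity} The lower bound fails without continuity, even for $m=0$. The unit ball meets at most $C^n$ cells of the grid of mesh $1/\sqrt n$. By comparison of volumes, for a large absolute constant $K$ the cube $[-K/\sqrt n,K/\sqrt n]^n$ contains that many points at mutual distances at least $4$. Translate each cell so that its center goes to its own point. This map decreases no distance in the ball and has range $O(1/\sqrt n)$.

\subsection{Stability, vector quantization}

Let $\|x\|_2\le1$, and use the representation of Theorem~\ref{main} with $p=\infty$. The two error estimates of \cite{LV} now hold with the smaller level. Uniform quantization with $L$ levels changes each coefficient by at most $K/(L\sqrt N)$, so \eqref{stable} gives
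$$
\|\hat x-x\|_2\le\frac{C_\infty}{L}\sqrt{\frac N{m+1}} .
$$
If $r$ coefficients are changed arbitrarily and then truncated to the permitted range, we get
$$
\|\hat x-x\|_2\le2C_\infty\sqrt{\frac r{m+1}} .
$$
So the error is small as long as $r$ is a small fraction of the number of extra coefficients. On the other hand, by the proof of Observation~\ref{lower}, the loss of $m+1$ coefficients makes two opposite unit vectors indistinguishable, for any continuous encoder.

\section{Computing stable representations}\label{s:computing}

We truncate the vector once and attach a description of the peaks that were cut off. A peak of height $h$ is spread over about $h^2$ memory slots, and each slot carries a pointer to the coordinate it serves.

With about $m$ slots, the pointers hold about $m\log(N/m)$ bits. There is room for them because we store the slots in averages of long blocks of coefficients. In these directions the cube is about $\sqrt{N/m}$ times wider than along its axes. The main difficulty is that a slot is too small to hold a full address, and an error in a relative address could displace all later peaks. Synchronization strings will prevent this.

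\subsection{Truncation and block averages}

Fix an integer $k\ge1$. For $y\in\R^N$ put $\rho=\|y\|_2/\sqrt k$. Let $t(y)$ be obtained by truncating every coordinate of $y$ to $[-\rho,\rho]$, and let
$$
s(y)=y-t(y)
$$
be the vector of peaks. Both maps are continuous and positively homogeneous, and neither increases the Euclidean norm. The vector $s(y)$ has at most $k$ nonzero entries, and
\begin{equation}\label{trunc}
\|t(y)\|_p\le\rho^{2\theta}\|y\|_2^{1-2\theta}=k^{-\theta}\|y\|_2 .
\end{equation}

For an integer $1\le L\le N$, choose $L$ disjoint blocks of $d=\lfloor N/L\rfloor\ge N/(2L)$ coordinates. Let $V:\R^L\to\R^N$ send $e_i$ to $d^{-1/2}$ times the indicator of the $i$-th block, and put $P=I-VV^*$. Then $V$ is an isometry, $VV^*$ averages over the blocks, and
\begin{equation}\label{blocks}
\|Vw\|_p=d^{-\theta}\|w\|_p,\qquad\|Py\|_p\le2\|y\|_p .
\end{equation}

The next lemma lets us work on the sphere $\|y\|_2=\sqrt k$, where the truncation level is $1$.

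\begin{lemma}[Homogeneous extension]\label{homog}
Let $f$ be a positively homogeneous map on a subspace $X\subseteq\R^N$, with $\|f(y)\|_2\le2\|y\|_2$. Let $z$ be a continuous $A$-sketch of $f$ on the sphere of radius $\sqrt k$ in $X$. Suppose $\|z\|_2\le B$, where $B\ge\sqrt k$, and fix a vector $h$ of norm $B$. Then
$$
Z(\rho y)=\rho\,(z(y),h),\qquad\rho\ge0,\ \|y\|_2=\sqrt k,
$$
is a continuous $(2A+2)$-sketch of $f$ on $X$.
\end{lemma}

\begin{IEEEproof}
Continuity at $0$ holds because $z$ is bounded. Let $(\hat z,\hat h)$ be at distance $\eta$ from $Z(\rho y)$. Then $\hat\rho=\langle\hat h,h\rangle/B^2$ satisfies $|\hat\rho-\rho|\le\eta/B$. If $\hat\rho\le0$, we output $0$, with error at most $2\rho\sqrt k\le2\eta$. Otherwise we output $\hat\rho\,S(\hat z/\hat\rho)$, where $S$ is the decoder of $z$. Its distance from $\hat\rho f(y)$ is at most
$$
A\|\hat z-\hat\rho z(y)\|_2\le A(\eta+|\hat\rho-\rho|B)\le2A\eta,
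$$
and $\|\hat\rho f(y)-\rho f(y)\|_2\le2\eta$.
\end{IEEEproof}

\subsection{Spreading the peaks}

Let $k<N$, and put
$$
\Lambda=N/k,\qquad M=5k .
$$
Given $y$ with $\|y\|_2^2=k$, let $W$ be the continuous function on $[0,N]$ with $W(0)=0$ and with slope $1/\Lambda+4y_i^2$ on $[i-1,i]$. Then $W(N)=M$. The {\em pointers} of $y$ are
$$
\xi_u=W^{-1}(u),\qquad u=0,1,\dots,M .
$$
They depend continuously on $y$, and
\begin{equation}\label{gaps}
\xi_0=0,\qquad\xi_M=N,\qquad0<\xi_u-\xi_{u-1}\le\Lambda .
\end{equation}

Define $\phi:\R\to\R^N$ by $\phi(\xi)=\operatorname{dist}(\xi,\Z)\,e_{\lceil\xi\rceil}$ for $0<\xi<N$, and $\phi(\xi)=0$ otherwise. Then
\begin{equation}\label{tent}
\|\phi(\xi)-\phi(\xi')\|_1\le\min\{|\xi-\xi'|,1\}.
\end{equation}
Let $F$ be the $N\times M$ matrix with columns $\phi(\xi_1),\dots,\phi(\xi_M)$. Its rows $F_i$ have disjoint supports.

Suppose $|y_i|\ge1$. The function $W$ maps the middle half of $[i-1,i]$ onto an interval of length at least $2y_i^2$, which contains at least $y_i^2$ integers. Each of them gives an entry of $F_i$ of size at least $1/4$. Hence
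\begin{equation}\label{rows}
\|F_i\|_2\ge|y_i|/4\qquad\text{whenever }|y_i|\ge1 .
\end{equation}
With $s=s(y)$, define the vector of {\em values} $v\in\R^M$ by
\begin{equation}\label{values}
v=\sum_{i=1}^Nc_iF_i,\qquad c_i=\frac{s_i}{\max\{\|F_i\|_2,1/4\}} .
\end{equation}
It depends continuously on $y$. By \eqref{rows}, we have $s_i=c_i\|F_i\|_2$ and $|c_i|\le4$ for every $i$. In particular, $\|v\|_\infty\le2$.

Given arbitrary $\hat\xi,\hat v\in\R^M$, form the matrix $\hat F$ from $\hat\xi$ in the same way and put
\begin{equation}\label{readout}
\hat s_i=\langle\hat v,\hat F_i\rangle/\|\hat F_i\|_2 ,
\end{equation}
with $\hat s_i=0$ if $\hat F_i=0$. We measure errors in the pointers by the truncated distance
$$
\Delta(\xi,\xi')=\Big(\sum_u\min\{|\xi_u-\xi_u'|,1\}^2\Big)^{1/2}.
$$

\begin{lemma}[Recovering the peaks]\label{peaks}
One has
$$
\|\hat s-s\|_2\le\|\hat v-v\|_2+8\Delta(\hat\xi,\xi).
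$$
\end{lemma}

\begin{IEEEproof}
Write $\Delta=\Delta(\hat\xi,\xi)$ and $v'=\sum_ic_i\hat F_i$. Since $|c_i|\le4$, inequality \eqref{tent} gives $\|v'-v\|_2\le4\Delta$. The rows of $\hat F$ have disjoint supports. Therefore the linear map $\hat v\mapsto\hat s$ has norm at most $1$, and it sends $v'$ to the vector $s'$ with entries $c_i\|\hat F_i\|_2$. Thus $\|\hat s-s'\|_2\le\|\hat v-v\|_2+4\Delta$. Finally, by \eqref{tent} again,
$$
\|s'-s\|_2\le4\Big(\sum_i\|\hat F_i-F_i\|_2^2\Big)^{1/2}\le4\Delta .
$$
\end{IEEEproof}

\subsection{Protecting the pointers}

A string is an {\em $\varepsilon$-synchronization string} \cite{HS1} if any two adjacent substrings, of lengths $l,l'\ge1$, have only common subsequences of length less than $\varepsilon(l+l')/2$. We use the following result.

\begin{theorem}[Synchronization strings \cite{HS2,CHLSW}]
For every $\varepsilon\in(0,1)$ there are an integer $q$ and a deterministic polynomial time algorithm that constructs an $\varepsilon$-synchronization string of any given length over $\{1,\dots,q\}$.
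\end{theorem}

Fix such a string $\sigma_0,\dots,\sigma_{11k}$ with $\varepsilon=1/16$, so that $q$ is an absolute constant. By a {\em path} we mean a sequence of integers $0=j_0<j_1<\dots<j_M\le11k$ with increments at most $4$. The next lemma is a form of the self-matching property from \cite{HS1}.

\begin{lemma}[Paths]\label{paths}
Any two paths $j,j'$ satisfy
$$
|\{u:j_u\ne j_u'\}|\le2\,|\{u:\sigma_{j_u}\ne\sigma_{j_u'}\}| .
$$
\end{lemma}

\begin{IEEEproof}
Consider a maximal run of consecutive $u$ with $j_u\ne j'_u$, and let $l$ be its length. The paths coincide just before the run. So their positions during the run lie in an integer interval $I\subseteq[0,11k]$ with $|I|\le4l$.

We count the $u$ in the run with $j_u<j'_u$ and $\sigma_{j_u}=\sigma_{j'_u}$. Divide them into groups as follows. To form group $i$, take the first $u$ not yet used, let $b_i=j'_u$, and include all unused $u$ with $j_u<b_i$. Suppose there are $r$ groups, and put $b_0=\min I$ and $b_{r+1}=\max I+1$. In group $i$ we have
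$$
j_u\in[b_{i-1},b_i),\qquad j'_u\in[b_i,b_{i+1}).
$$
The group thus gives a common subsequence of two adjacent substrings, and its size is at most $(b_{i+1}-b_{i-1})/32$. The sum of these bounds is at most $|I|/16\le l/4$.

The same estimate holds for $j_u>j'_u$. Hence the symbols differ for at least half of the run. It remains to sum over the runs.
\end{IEEEproof}

Put
$$
J=\lceil1/\theta\rceil,\qquad H=\lceil\Lambda^{1/J}\rceil,
$$
so that $H^J\ge\Lambda$ and $2\le H\le2\Lambda^\theta$. For $r=0,1$, define a continuous function $g_r:[0,11k]\to[1,q]$ by
$$
g_r(\tau)=\sigma_j\quad\text{if }j\equiv r\ (\mathrm{mod}\ 2)\text{ and }|\tau-j|\le3/4,
$$
extended linearly in the gaps and by constants at the ends. Consider the curve in $\R^{2J+2}$ given by
$$
\Gamma(\tau)=\Big(\big(He^{\mathrm{i}\pi H^l\tau}\big)_{l=0}^{J-1},\ g_0(\tau),\ g_1(\tau)\Big).
$$
We store the pointer $\xi_u$ as $\Gamma(\tau_u)$, where
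\begin{equation}\label{times}
\tau_u=2u+\xi_u/\Lambda .
\end{equation}
By \eqref{gaps}, we have $\tau_0=0$, $\tau_M=11k$ and $2<\tau_u-\tau_{u-1}\le3$.

\begin{lemma}[Recovering the pointers]\label{pointers}
From arbitrary vectors $\hat\Gamma_1,\dots,\hat\Gamma_M$ one can compute, in $O(Jk+k^2)$ operations, a vector $\hat\xi$ such that every $\xi$ obeying \eqref{gaps} satisfies
$$
\Delta(\hat\xi,\xi)\le9\Big(\sum_{u=1}^M\|\hat\Gamma_u-\Gamma(\tau_u)\|_2^2\Big)^{1/2}.
$$
\end{lemma}

\begin{IEEEproof}
Let $\eta_u=\|\hat\Gamma_u-\Gamma(\tau_u)\|_2$ and $\eta^2=\sum_u\eta_u^2$. Call $u$ good if $\eta_u\le1/4$. The number $b$ of the other indices is at most $16\eta^2$. The decoder does not know which indices are good, and it treats all of them alike.

{\em Step 1: reading a slot.} Let $u$ be good. The argument of the $l$-th complex entry of $\hat\Gamma_u$, divided by $\pi$, estimates $H^l\tau_u$ modulo $2$. The error is at most $\pi^{-1}\arcsin(\eta_u/H)\le\eta_u/(2H)$. For $l=0$ this is an estimate of $\tau_u$ modulo $2$.

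Let $l\ge1$, and suppose $\tau'$ estimates $\tau_u$ modulo $2$ within $\eta_u/(2H^l)$. Then $H^l\tau'$ is within $\eta_u/2+\eta_u/(2H)<1$ of the correct representative of the $l$-th estimate. We take the nearest representative and divide it by $H^l$. This estimates $\tau_u$ modulo $2$ within $\eta_u/(2H^{l+1})$. After the last entry we know, modulo $2$, a number $\tilde\tau_u$ with
\begin{equation}\label{fine}
|\tilde\tau_u-\tau_u|\le\eta_u/(2\Lambda)\le1/8 .
\end{equation}

Put $j_u=\lfloor\tilde\tau_u+1/2\rfloor$. We know its parity $r$, and $|j_u-\tau_u|\le3/4$. So rounding the received value of $g_r$ gives the symbol $\hat\sigma_u=\sigma_{j_u}$.

If $u$ is not good, the same procedure (with $\arg0=0$) returns some residue and some integer $\hat\sigma_u$. For the analysis we then put $j_u=\lfloor\tau_u+1/2\rfloor$. With $j_0=0$ we have $|j_u-\tau_u|\le3/4$ for all $u$, so $j$ is a path.

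{\em Step 2: finding the path.} Compute a path $\hat\jmath$ that minimizes the number of $u$ with $\sigma_{\hat\jmath_u}\ne\hat\sigma_u$. Dynamic programming over the pairs $(u,\hat\jmath_u)$ does this in $O(k^2)$ operations. The path $j$ has at most $b$ mismatches, hence so does $\hat\jmath$. Their symbols therefore differ in at most $2b$ places. By Lemma~\ref{paths}, $\hat\jmath_u\ne j_u$ for at most $4b$ indices.

{\em Step 3: output.} Let $\hat\tau_u$ be a representative of the residue from Step~1 that is nearest to $\hat\jmath_u$, and put $\hat\xi_u=\Lambda(\hat\tau_u-2u)$. If $u$ is good and $\hat\jmath_u=j_u$, then $\hat\tau_u=\tilde\tau_u$, and \eqref{fine} gives $|\hat\xi_u-\xi_u|\le\eta_u/2$. There are at most $5b$ other indices. Hence
$$
\Delta(\hat\xi,\xi)^2\le5b+\eta^2/4\le81\eta^2 .
$$
\end{IEEEproof}

\subsection{The encoder and the decoder}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
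Let
$$
k=\Big\lfloor\frac{m}{10(2J+3)}\Big\rfloor .
$$
If $k=0$, then $m$ is bounded in terms of $p$, and the encoder $E(x)=(x,0)$ of $p$-level $N^\theta$ suffices. So assume $k\ge1$. Then $m\le20(2J+3)k$.

For $\|y\|_2=\sqrt k$, define
\begin{equation}\label{slots}
z(y)=\big(v_u,\Gamma(\tau_u)\big)_{u=1}^M .
\end{equation}
By Lemmas~\ref{peaks} and~\ref{pointers}, this is a continuous $73$-sketch of $s$. It has $(2J+3)M$ entries, each of modulus at most $qH$. Apply Lemma~\ref{homog}, taking for $h$ the vector of the same length with all entries $qH$. After padding with zeros, we obtain a continuous $148$-sketch $Z:\R^N\to\R^m$ of $s$, with a decoder $S$, such that
\begin{equation}\label{Zsize}
\|Z(y)\|_\infty\le2q\Lambda^\theta\|y\|_2/\sqrt k .
\end{equation}

Take $V$ and $P$ with $L=m$ blocks. The range of $P$ has dimension $n$, and we identify it isometrically with $\R^n$. One Householder reflection in each block realizes this identification in $O(N)$ operations. Define
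\begin{align}
E(x)&=149\,\big(Pt(x)+VZ(x)\big),\label{enc}\\
D(\hat a)&=P\big(\hat a/149+S(V^*\hat a/149)\big).\label{dec}
\end{align}
The map $E$ is continuous. Write $\hat a=E(x)+149e$. Since $x=Pt(x)+Ps(x)$ and $PV=0$, we have
$$
D(\hat a)-x=Pe+P\big(S(Z(x)+V^*e)-s(x)\big).
$$
The norm of this vector is at most $149\|e\|_2$, which is \eqref{stable}.

By \eqref{trunc}, \eqref{blocks} and \eqref{Zsize},
$$
\|E(x)\|_p\le149\Big(2k^{-\theta}+2q\Big(\frac\Lambda d\Big)^{\theta}\frac{m^{1/p}}{\sqrt k}\Big)\|x\|_2 .
$$
Here $\Lambda/d\le2m/k$, and $m/k$ is bounded in terms of $p$. Hence $\|E(x)\|_p\le C_p(m+1)^{-\theta}\|x\|_2$, as required.

The pointers are found in one pass through the coordinates, and $F$ has at most $M$ nonzero entries. So for fixed $p$, everything takes $O(N)$ operations except the search for the path, which takes $O(m^2)$. The string $\sigma$ is computed in advance.
\end{IEEEproof}

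\medskip
We summarize the two procedures.

\medskip
\noindent\textsc{Encoding}\\
{\bf Input:} a vector $x\ne0$ in the range of $P$.\\
{\bf Output:} its $N$ coefficients.
\begin{itemize}
\item Put $\rho=\|x\|_2/\sqrt k$ and truncate $x$ at level $\rho$.
\item Compute the pointers of $x/\rho$ and the values \eqref{values}.
\item Fill the slots \eqref{slots}, append $h$ and multiply by $\rho$.
\item Write the result into the block averages by \eqref{enc}.
\end{itemize}

\medskip
\noindent\textsc{Decoding}\\
{\bf Input:} damaged coefficients $\hat a$.\\
{\bf Output:} a vector $\hat x$ that satisfies \eqref{noamp}.
\begin{itemize}
\item Read the block averages and estimate $\rho$ as in Lemma~\ref{homog}.
\item Recover the pointers as in Lemma~\ref{pointers}.
\item Recover the peaks by \eqref{readout} and add them back by \eqref{dec}.
\end{itemize}

\rem{Regularity} This decoder is discontinuous. By Observation~\ref{twopoint}, the same encoder also has a $1$-Lipschitz decoder, for which we claim no running time. We also claim no dimension-free modulus of continuity for the encoder.

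\rem{History} It is known that continuous nonlinear widths of $\ell_p$ balls carry no logarithmic factor; see Stesin \cite{St} and DeVore, Kyriazis, Leviatan and Tikhomirov \cite{DKLT}. Those results put no bound on the sensitivity of the reconstruction. Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} showed that entropy lower bounds return when both the parametrization and the reconstruction have bounded Lipschitz constants. In our problem the reconstruction must be stable and all coefficients must lie in one small cube.

Clipping a signal and recovering the sparse peaks at the receiver was proposed for OFDM by Al-Safadi and Al-Naffouri \cite{AA}. The circular part of $\Gamma$ is an analog code of the type studied by Vaishampayan and Costa \cite{VC}. Indexing by synchronization strings is due to Haeupler and Shahrasbi \cite{HS1}, who used it against insertions and deletions.

\section{Random matrices and the constant}\label{s:random}

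The construction above spends many coefficients on each peak. To prove Theorem~\ref{constant}, we must describe $k$ peaks with about $2k$ numbers. A random matrix does this, but the resulting numbers are too large even for the block averages. We will shrink them by winding them together with a part of the signal, which uses no additional dimensions.

\subsection{An uncertainty principle for sparse vectors}

That few measurements suffice at the price of a large condition number is a familiar fact; see for example \cite{WV}. We also need the measurements of a sparse vector to be spread out.

\begin{lemma}[UP with few rows]\label{UP}
Let $\gamma\in(0,1)$, $g=\lceil\gamma k\rceil$ and $\alpha=2+5/\gamma$. If $\Lambda=N/k$ exceeds an absolute constant, there is a $(2k+4g)\times N$ matrix $\Phi$ such that for every $v$ with at most $2k$ nonzero entries:

(i) $\|\Phi v\|_2\le\Lambda^\alpha\|v\|_2$;

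(ii) at least $3g$ entries of $\Phi v$ have modulus at least $\|v\|_2/\sqrt k$.
\end{lemma}

\begin{IEEEproof}
Put $r=2k+g\le3k$, and let $G$ be a $(2k+4g)\times N$ matrix with independent $N(0,1/r)$ entries. There are at most $(e\Lambda/2)^{2k}$ sets of $2k$ columns. By the standard norm estimate \cite{DS}, the submatrix on one such set has norm greater than $3+u$ with probability at most $e^{-ru^2/2}$. So for large $\Lambda$, with probability greater than $1/2$, all these submatrices have norm at most $\Lambda$.

Let $\beta=\Lambda^{-5/\gamma}/4$. For a set $I$ of $r$ rows, denote the corresponding submatrix by $G_I$. For a fixed unit vector $v$, the lower tail of the $\chi^2$ distribution gives
$$
\mathbb P\{\|G_Iv\|_2\le2\beta\}\le(2\beta\sqrt e)^r\le(4\beta)^r .
$$
For each support of size $2k$, take a $(\beta/\Lambda)$-net of the unit sphere with at most $(3\Lambda/\beta)^{2k}$ points. There are at most $2^{6k}$ sets $I$. The probability that $\|G_Iv\|_2\le2\beta$ for some $I$ and some point of these nets is at most
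$$
2^{6k}(6e\Lambda^2)^{2k}(4\beta)^g\le(2304e^2/\Lambda)^k<1/2 .
$$

Fix $G$ for which both estimates hold. Approximation by the nets gives $\|G_Iv\|_2\ge\beta\|v\|_2$ for all $I$ and all $2k$-sparse $v$. Put $\Phi=2G/\beta$. Then (i) holds, because $2\Lambda/\beta\le\Lambda^\alpha$. If (ii) failed, we could choose $I$ among the small entries and get $\|\Phi_Iv\|_2<\sqrt3\|v\|_2$. This contradicts $\|\Phi_Iv\|_2\ge2\|v\|_2$.
\end{IEEEproof}

\subsection{Spirals}

Winding a long interval into a small region is a classical device of analog coding \cite{Sh}. We use it in a form that preserves the dimension. Recall that $\Delta$ denotes the truncated distance.

\begin{lemma}[Spiral]\label{spiral}
For $R\ge1$ there is a continuous map
$$
\psi:[-1,1]\times[-R,R]\to[-5\sqrt R,5\sqrt R]^2
$$
such that $\Delta(w,w')\le8\Delta(\psi(w),\psi(w'))$ for all $w,w'$.
\end{lemma}

\begin{IEEEproof}
For $w=(b,c)$ put $\omega=c/\sqrt R$ and
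$$
\psi(w)=re^{\mathrm{i}\omega},\qquad r=3\sqrt R+\omega+b\in[\sqrt R,5\sqrt R].
$$
The distance $\delta=|\psi(w)-\psi(w')|$ satisfies
$$
\delta^2=(r-r')^2+4rr'\sin^2\frac{\omega-\omega'}2 .
$$
If $|\omega-\omega'|>\pi$, then $\delta\ge|r-r'|>\pi-2>1$. Otherwise $|c-c'|\le\pi\delta/2$ and $|b-b'|\le\delta+|c-c'|$, so $\|w-w'\|_1\le5\delta$. In both cases
$$
\Delta(w,w')\le5\sqrt2\min\{\delta,1\}\le8\Delta(\psi(w),\psi(w')).
$$
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{constant}}

We use Kashin's theorem \cite{K} in the following form. For every $\mu_0>0$ there is $K_0$ such that, whenever $N'\ge(1+\mu_0)n'$, there are an $n'\times N'$ matrix $U$ with orthonormal rows and a continuous map $\kappa:\R^{n'}\to\R^{N'}$ with
\begin{equation}\label{kappa}
U\kappa(y)=y,\qquad\|\kappa(y)\|_\infty\le K_0\|y\|_2/\sqrt{N'} .
\end{equation}
Continuity is obtained from the Bartle--Graves selection theorem after doubling $K_0$, or from the algorithm of \cite{LV}.

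{\em Parameters.} Fix a small $\gamma\in(0,1)$, and let $\alpha$ be as in Lemma~\ref{UP}. Choose an integer $\nu\ge1$ with $\alpha2^{-\nu}\le\theta/2$. Below, $C$ denotes constants that depend only on $\gamma$ and $p$, and both $m$ and $n/m$ are large in terms of $\gamma$ and $p$. Let $k$ be the largest integer such that
\begin{equation}\label{budget}
2k+6g+1\le m,\qquad g=\lceil\gamma k\rceil .
\end{equation}
Then $m+1\le(2+7\gamma)k$. Put $\Lambda=N/k$.

Take $V$ and $P$ with $L=2^\nu m\le N$ blocks. We identify $\R^n$ with the subspace $X$ of all $x\in\R^N$ for which the last $m$ entries of $V^*x$ vanish. Let $x^\flat$ denote its first $L-m$ entries.

Since $g/L\ge1/C$, we can choose two pairs as in \eqref{kappa} with $K_0\le C$. The pair $(U_1,\kappa_1)$ has $n'=L-m$ and $N'=L-m+g$. The pair $(U_2,\kappa_2)$ has $n'=L-g$ and $N'=L$.

{\em The sketch.} We will encode the part of $x$ that is missing from $Pt(x)$, namely
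$$
f(x)=x-Pt(x)=VV^*x+Ps(x).
$$
For $x\in X$ with $\|x\|_2=\sqrt k$, let $b=\kappa_1(x^\flat)/K_0$. Its entries lie in $[-1,1]$. Let $c$ be obtained by truncating the entries of $\Phi s(x)$ at level $R_0=\Lambda^\alpha/\sqrt\gamma$. By Lemma~\ref{UP}(i), at most $g$ entries are changed.

Let $b',c'$ correspond to another point $x'$ of the sphere. Since $\|U_1\|\le1$ and $\|b-b'\|_\infty\le2$,
$$
\|x^\flat-x'^\flat\|_2\le K_0\|b-b'\|_2\le2K_0\Delta(b,b').
$$
Next, $v=s(x)-s(x')$ is $2k$-sparse and $\|v\|_2\le2\sqrt k$. Of the $3g$ entries given by Lemma~\ref{UP}(ii), at least $g$ are truncated for neither $x$ nor $x'$. Hence $\Delta(c,c')\ge\sqrt\gamma\,\|v\|_2/2$. Together,
\begin{equation}\label{bc}
\|f(x)-f(x')\|_2\le C\Delta\big((b,c),(b',c')\big).
\end{equation}

Call the entries of $c$ long and those of $b$ short. Pair each long entry with an unused short one, in a fixed order, and apply Lemma~\ref{spiral}. Declare both outputs long, and repeat for a total of $\nu$ rounds. This uses $(2^\nu-1)(2k+4g)\le L-m$ short entries, so there are enough of them.

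The result is a vector $z(x)$ with $L-m+2k+5g$ entries, which depends continuously on $x$. Each round replaces the bound $R$ on the long entries by $5\sqrt R$, so
$$
\|z(x)\|_\infty\le25R_0^{2^{-\nu}}\le C\Lambda^{\theta/2}.
$$
Each round decreases $\Delta$ by a factor of at most $8$. By \eqref{bc} and Observation~\ref{twopoint}, $z$ is a $C$-sketch of $f$ on the sphere.

Apply Lemma~\ref{homog} with a one-dimensional $h$ and $B=C\Lambda^{\theta/2}\sqrt k$. By \eqref{budget}, the result has at most $L-g$ entries. We pad it with zeros and multiply it by a constant. This gives a continuous $\gamma$-sketch $Z:X\to\R^{L-g}$ of $f$ with
\begin{equation}\label{Znorm}
\|Z(x)\|_2\le C\Lambda^{\theta/2}\|x\|_2 .
\end{equation}

{\em The encoder.} Define the continuous map
$$
a(x)=t(x)+V\kappa_2\big(Z(x)-U_2V^*t(x)\big).
$$
Then $U_2V^*a(x)=Z(x)$ and $Pa(x)=x-f(x)$. Consequently,
\begin{align*}
\|x-x'\|_2&\le\|a(x)-a(x')\|_2+\gamma\|Z(x)-Z(x')\|_2\\
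&\le(1+\gamma)\|a(x)-a(x')\|_2 .
\end{align*}
By Observation~\ref{twopoint}, $E=(1+\gamma)a$ is the encoder of a stable representation.

By \eqref{trunc}, \eqref{blocks}, \eqref{kappa} and \eqref{Znorm}, and since $dL\ge N/2$,
\begin{align*}
\|a(x)\|_p&\le\big(k^{-\theta}+C(dL)^{-\theta}\Lambda^{\theta/2}\big)\|x\|_2\\
&\le k^{-\theta}\big(1+C\Lambda^{-\theta/2}\big)\|x\|_2 .
\end{align*}
The $p$-level is therefore at most
$$
(1+\gamma)\big(1+C\Lambda^{-\theta/2}\big)(2+7\gamma)^\theta\Big(\frac N{m+1}\Big)^\theta .
$$
We choose $\gamma$ small and then $n/m$ large. This proves the theorem. \hfill\IEEEQED

\rem{The remaining gap} We do not determine the exact asymptotic constant between $1$ and $2^\theta$. For $p=\infty$, Observation~\ref{lower} is exact when $m=0$ and when $m=1$. In the second case, identify $\R^n$ with the vectors of zero sum in $\R^{n+1}$, and subtract $(\max_ix_i+\min_ix_i)/2$ from every coordinate. The coefficients are then at most $\|x\|_2/\sqrt2$ in modulus, and the orthogonal projection is a decoder.

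\end{document}
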